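# Saturation and Inefficiency of Kernel PCA in Weak Interpolation Norms under Polynomial Eigendecay

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when empirical kernel PCA is an optimal way to learn an $\ell$-dimensional subspace from $n$ samples, with the reconstruction error measured in the interpolation norm $[\mathcal H]^s$. We assume eigenvalues $\lambda_j\asymp j^{-\beta}$, a sup-norm embedding bound, $\ell\to\infty$ and $n\gg\ell\log\ell$. We treat every $s<2-1/\beta$, the whole range in which the error can be finite.

For $s\ge-1/\beta$, kernel PCA attains the population optimum up to a factor $1+o_P(1)$. For $s<-1/\beta$, the error saturates: its local minimax order is $\ell^{1-(2-s)\beta}+\ell^{1-2\beta}/n$, and kernel PCA attains this order.

Under an additional Weyl-type condition, satisfied by Matérn kernels on closed manifolds with smooth positive densities, we find the exact constants. When $s<-1/\beta$ and $n\lesssim\ell^{-s\beta}$, kernel PCA attains the minimax constant if and only if an explicit weight function is constant. The factor it loses can be arbitrarily large. Diagonalizing a corrected Gram matrix attains the minimax constant without further tuning.

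## 1 Introduction

Kernel PCA (Schölkopf et al., 1998) represents data by the leading $\ell$ eigenfunctions of an empirical covariance operator on a reproducing kernel Hilbert space (RKHS) $\mathcal H$. Anonymous (n.d.) studied its reconstruction error in the norms $[\mathcal H]^s$, $0\le s\le1$. For eigenvalues $\lambda_j\asymp j^{-\beta}$, they showed that $n\gtrsim\ell^{2\beta}$ samples give the order of the population optimum. They asked whether empirical kernel PCA is minimax optimal.

The parameter $s$ has a second meaning, which calls for answering this question on the whole scale. The reconstruction error in $[\mathcal H]^s$ equals the mean squared $L_2$ error of the learned subspace on a random target of smoothness $2-s-1/\beta$ (Section 2.2). The range $0\le s\le1$ therefore covers only a band of target smoothness, and smoother targets correspond to $s<0$.

In kernel regression, ridge regularization saturates at smoothness two, while spectral cut-off does not saturate. Kernel PCA is a spectral cut-off method, and its population version is optimal for all $s<2$ at once. One might therefore expect its empirical version to be optimal in every norm.

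We show that the picture changes exactly at smoothness two, that is, at $s=-1/\beta$. Beyond this point every method saturates, and the best subspace is in general not spanned by the leading sample components.

### 1.1 Related Works

**Reconstruction error of PCA.** Reiss & Wahl (2020) bound the excess risk in the Hilbert norm, which is the case $s=1$. Wahl (2021) proves lower bounds for Gaussian data that match these under eigenvalue conditions. El Hanchi et al. (2025) find the limit law of the excess risk for fixed $\ell$ with an eigengap.

**Reconstruction error of kernel PCA.** Shawe-Taylor et al. (2005), Blanchard et al. (2007) and Rudi et al. (2013) give upper bounds in the RKHS norm. Sriperumbudur & Sterge (2022) and Anonymous (n.d.) consider $L_2$ and intermediate norms. Optimality there means matching the order of the population error, a benchmark that does not depend on $n$. Stankewitz & Wahl (2026) prove spectral concentration for kernel matrices under a local Weyl law.

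**Saturation and weighting.** Saturation is known for kernel ridge regression (Bauer et al., 2007; Li et al., 2023) and for approximation by kernel translates (Wenzel, 2026). Those results concern particular methods, whereas our lower bound covers all learned subspaces. Weighted PCA improves on PCA under heteroscedastic noise (Hong et al., 2023). Our improvement has a different source: it spends more dimensions where the leading eigenfunctions are most uncertain.

The proofs use the relative concentration approach of Rudi et al. (2013), a conditional form of the van Trees argument (Gill & Levit, 1995), and the commutator method for Szegő limit theorems (Laptev & Safarov, 1996).

Table 1: Results under polynomial eigendecay.

| | Anonymous (n.d.) | Theorem 3.2 | Theorem 3.4 |
|---|---|---|---|
| Norms | $0\le s\le1$ | $s<2-1/\beta$ | $s<-1/\beta$ |
| Further assumptions | none | embedding bound | embedding bound, Weyl condition |
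| Sample size | $n\gtrsim\ell^{2\beta}$ | $n\gg\ell\log\ell$ | $n\gg\ell\log\ell$ |
| Conclusion | order of the population optimum | population constant, or minimax order | minimax constant |

### 1.2 Our Contributions

All results are asymptotic, with $\ell\to\infty$ and $n\gg\ell\log\ell$.

**Saturation for every method.** Under polynomial eigendecay and the embedding bound, kernel PCA is optimal to first order for $s\ge-1/\beta$. This range includes the RKHS and $L_2$ norms. For $s<-1/\beta$, every method needs $n\gtrsim\ell^{-s\beta}$ samples to reach the population order uniformly near a given distribution, even if it knows the kernel (Theorem 3.2).

**Exact constants and a better estimator.** For $s<-1/\beta$ and under the Weyl condition, we compute both the risk of kernel PCA and the local minimax risk. We also give an estimator that attains the latter (Theorem 3.4). For Matérn kernels on the torus with $s=-2$ and $n\lesssim\ell^{2\beta}$, it strictly improves on kernel PCA at every non-uniform smooth positive density.

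## 2 Preliminaries

**Notations.** We write $a\sim b$ if $a/b\to1$, and $\preceq$ for the Loewner order. The $j$-th largest eigenvalue of an operator $S$ is $\lambda_j(S)$. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_1$. Constants may depend on $k$, $P$ and $s$, but not on $n$ or $\ell$.

### 2.1 Kernel PCA

Let $k$ be a continuous kernel on a compact metric space $\mathcal X$, with $k(x,x)>0$, RKHS $\mathcal H$ and feature map $\Phi(x)=k(x,\cdot)$. For a distribution $P$ and a bounded function $u$, put
$$\Sigma_u=\mathbb E_P[u(X)\,\Phi(X)\otimes\Phi(X)],\qquad \Sigma=\Sigma_1=\sum_j\lambda_j\,\phi_j\otimes\phi_j .$$
The functions $e_j=\phi_j/\sqrt{\lambda_j}$ are orthonormal in $L_2(P)$.

Given an i.i.d. sample $\mathbf X=(X_1,\dots,X_n)$, hats denote empirical versions. Empirical kernel PCA returns $\widehat V_\ell=\operatorname{span}(\widehat\phi_1,\dots,\widehat\phi_\ell)$. Ties are broken arbitrarily.

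### 2.2 Reconstruction Error with the Interpolation Space Norm

For real $s$, let $\|f\|_{[\mathcal H]^s}^2=\sum_j\lambda_j^{1-s}\langle f,\phi_j\rangle_{\mathcal H}^2$. Let $\Pi_V$ be the $\mathcal H$-orthogonal projection onto a subspace $V$. The reconstruction error is
$$\mathcal R_s(V;P)=\mathbb E_P\|(I-\Pi_V)\Phi(X)\|^2_{[\mathcal H]^s}=\sum_j\lambda_j^{1-s}\|\Sigma^{1/2}(I-\Pi_V)\phi_j\|_{\mathcal H}^2 .\tag{1}$$

This equals $\sum_j\lambda_j^{2-s}\|e_j-\Pi_Ve_j\|_{L_2(P)}^2$, the mean squared error on the target $\sum_j\lambda_j^{1-s/2}\omega_je_j$ with independent standard Gaussian $\omega_j$. When $\lambda_j\asymp j^{-\beta}$, that target lies in $[\mathcal H]^\tau$ exactly for $\tau<2-s-1/\beta$.

Replacing $\Pi_V$ by the best linear readout gives
$$\mathcal D_s(V;P)=\sum_j\lambda_j^{2-s}\operatorname{dist}^2_{L_2(P)}(e_j,V),$$
which is defined for any $V\subset L_2(P)$. If $\dim V\le\ell$, Ky Fan's principle yields
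$$\mathcal R_s(V;P)\ge\mathcal D_s(V;P)\ge R_{\ell,s}(P):=\sum_{j>\ell}\lambda_j^{2-s}.\tag{2}$$

### 2.3 Local Minimax Risk

Throughout, $n\to\infty$, and $\ell=\ell_n$ and $\varepsilon=\varepsilon_n$ satisfy
$$\ell\to\infty,\qquad\varepsilon\to0,\qquad \frac{\ell\log n}{n\varepsilon^2}\to0 .$$
Such an $\varepsilon$ exists exactly when $n\gg\ell\log\ell$. Fix $P$ and set
$$\mathcal U_n=\{P':|dP'/dP-1|\le\varepsilon\},\qquad \mathfrak M_n=\inf_V\sup_{P'\in\mathcal U_n}\mathbb E_{P'}\mathcal R_s(V;P').$$
The infimum runs over data-dependent subspaces of dimension at most $\ell$. These may use knowledge of $k$ and $P$.

## 3 Main Results

### 3.1 Saturation

**Assumption 3.1.** For some $\beta>1$, we have $\lambda_j\asymp j^{-\beta}$ and
$$\sup_x\langle\Phi(x),(\Sigma+z)^{-1}\Phi(x)\rangle\le Cz^{-1/\beta}\qquad\text{for all }z>0 .$$

The second condition is the embedding bound. For a rotation-invariant kernel and the uniform law on a sphere, it follows from the first, because the quadratic form does not depend on $x$. Both conditions persist when $P$ is multiplied by a density bounded above and away from zero. Laplace and ReLU neural tangent kernels on a fixed sphere are thus covered (Bietti & Bach, 2021).

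**Theorem 3.2.** *Suppose Assumption 3.1 holds and $s<2-1/\beta$.*

*(i) If $n\gg\ell^{-s\beta}$, which is automatic for $s\ge-1/\beta$, then*
$$\mathcal R_s(\widehat V_\ell;P')/R_{\ell,s}(P')\to1$$
*in probability, uniformly over $P'\in\mathcal U_n$. For $s\le1$, the convergence also holds in mean.*

*(ii) If $s<-1/\beta$, then*
$$\mathfrak M_n\asymp\sup_{P'\in\mathcal U_n}\mathbb E_{P'}\mathcal R_s(\widehat V_\ell;P')\asymp\ell^{1-(2-s)\beta}+\frac{\ell^{1-2\beta}}n .$$
*The lower bound also holds for the loss $\mathcal D_s$ and arbitrary $\ell$-dimensional subspaces of $L_2(P)$.*

In terms of the smoothness $\tau=2-s-1/\beta>2$, the rate is $\ell^{-\tau\beta}+(\ell/n)\,\ell^{-2\beta}$. The second term does not improve with $\tau$.

### 3.2 Exact Constants

**Assumption 3.3 (Weyl condition).** We have $\lambda_j\sim cj^{-\beta}$ for some $c>0$. There is a probability measure $\nu$ such that, for every continuous $f$, as $m\to\infty$,
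$$\frac1m\sum_{j\le m}\int fe_j^2\,dP\to\int f\,d\nu,\qquad \frac1m\sum_{j\le m}\operatorname{dist}^2_{L_2(P)}\big(fe_j,\operatorname{span}(e_1,\dots,e_m)\big)\to0 .$$

Let $s<-1/\beta$. The weight
$$w(x)=\sum_j\lambda_j^{|s|}e_j(x)^2$$
is continuous and positive (Lemma A.3). For a positive function $\rho$, define
$$\mathcal I_n(\rho)=\ell\int\left[\frac{\lambda_\ell^{2-s}\,\rho^{1-(2-s)\beta}}{(2-s)\beta-1}+\frac{\lambda_\ell^2}{n}\,\frac{w\,\rho^{1-2\beta}}{2\beta-1}\right]d\nu,\qquad \mathcal I_n^*=\min_{\int\rho\,d\nu=1}\mathcal I_n(\rho).$$
One can read $\rho(x)$ as the number of dimensions spent near $x$, relative to kernel PCA.

Our estimator is defined as follows. Let $\mathbf K=k(\mathbf X,\mathbf X)/n$, and let $\mathbf K_\ell$ be its best rank-$\ell$ approximation. Take the leading eigenvectors $\mathbf v_1,\dots,\mathbf v_\ell$ of
$$\mathbf K^{2-s}+\mathbf K\,\operatorname{diag}\big(\mathbf K_\ell^{|s|}\big)\,\mathbf K ,\tag{3}$$
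where $\operatorname{diag}$ keeps only the diagonal. Let $\widetilde V_\ell$ be the span of the functions $\sum_a(\mathbf K^{-1/2}\mathbf v_i)_a\,k(X_a,\cdot)$, with the inverse taken on the range of $\mathbf K$.

**Theorem 3.4.** *Suppose Assumptions 3.1 and 3.3 hold and $s<-1/\beta$. Then, uniformly over $P'\in\mathcal U_n$,*
$$\mathbb E_{P'}\mathcal R_s(\widehat V_\ell;P')\sim\mathcal I_n(1),\qquad\qquad \mathbb E_{P'}\mathcal R_s(\widetilde V_\ell;P')\sim\mathfrak M_n\sim\mathcal I_n^* .$$

To interpret the theorem, let $T$ be the integral operator of $k$. Sampling error in the leading eigenfunctions acts as if the target covariance $T^{2-s}$ were replaced by $T^{2-s}+n^{-1}TwT$. To first order, kernel PCA pays the tail of the diagonal of this operator in the basis $(e_j)$. The optimal method pays the tail of its eigenvalues.

**Corollary 3.5.** *Under the assumptions of Theorem 3.4, let $n\lesssim\ell^{-s\beta}$. If $w$ is constant $\nu$-almost everywhere, then $\mathbb E_P\mathcal R_s(\widehat V_\ell;P)/\mathfrak M_n\to1$. Otherwise the lower limit of this ratio exceeds one. If $n\ll\ell^{-s\beta}$, the ratio converges to*
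$$\int w\,d\nu\Big/\Big(\int w^{1/(2\beta)}d\nu\Big)^{2\beta}.\tag{4}$$

### 3.3 Matérn Kernels

**Proposition 3.6.** *On a closed $d$-dimensional Riemannian manifold, let $k$ be the kernel of $(1-\Delta)^{-r}$ with $r>d/2$. Let $P$ have a smooth positive density $p$. Then Assumptions 3.1 and 3.3 hold, with $\beta=2r/d$ and $d\nu\propto p^{1/\beta}dx$.*

On the flat torus of unit volume, this gives three examples.

- For $s=-1$, the weight $w(x)=k(x,x)$ is constant. Kernel PCA attains the minimax constant at every such $p$.
- For $s=-2$, we have $w(x)=\int k(x,y)^2p(y)\,dy$. All Fourier coefficients of $k^2$ are positive, so $w$ is constant only when $p$ is. For $n\lesssim\ell^{2\beta}$, kernel PCA misses the minimax constant at every other $p$.
- Take the kernel $a(x)k(x,y)a(y)$ and $dP=a^{-2}dx$, with $a$ smooth, positive and normalized. The $e_j$ are $a$ times the trigonometric basis, so both assumptions hold, $\nu$ is uniform and $w\propto a^2$. Hence (4) is unbounded over choices of $a$, for every $s<-1/\beta$.

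## 4 Conclusion

Under polynomial eigendecay and the embedding bound, $s=-1/\beta$ separates two regimes. At or above it, $n\gg\ell\log\ell$ samples make kernel PCA as accurate as its population version, to first order. Below it, every method saturates. Under the Weyl condition, the estimator (3) attains the minimax constant there, while kernel PCA in general attains only the rate. We have not treated $n\lesssim\ell\log\ell$, or kernels whose input dimension grows with $n$.

## References

Anonymous. Bounds on the reconstruction error of kernel PCA with interpolation spaces norms. Manuscript under review, n.d.

F. Bauer, S. Pereverzev, and L. Rosasco. On regularization algorithms in learning theory. *J. Complexity*, 23, 2007.

A. Bietti and F. Bach. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021.

G. Blanchard, O. Bousquet, and L. Zwald. Statistical properties of kernel principal component analysis. *Machine Learning*, 66, 2007.

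A. El Hanchi, M. A. Erdogdu, and C. J. Maddison. A geometric analysis of PCA. arXiv:2510.20978, 2025.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

D. Hong, F. Yang, J. A. Fessler, and L. Balzano. Optimally weighted PCA for high-dimensional heteroscedastic data. *SIAM J. Math. Data Sci.*, 5, 2023.

L. Hörmander. The spectral function of an elliptic operator. *Acta Math.*, 121, 1968.

A. Laptev and Yu. Safarov. Szegő type limit theorems. *J. Funct. Anal.*, 138, 1996.

Y. Li, H. Zhang, and Q. Lin. On the saturation effect of kernel ridge regression. *ICLR*, 2023.

S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*, 127, 2017.

M. Reiss and M. Wahl. Nonasymptotic upper bounds for the reconstruction error of PCA. *Ann. Statist.*, 48, 2020.

A. Rudi, G. D. Canas, and L. Rosasco. On the sample complexity of subspace learning. *NeurIPS*, 2013.

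B. Schölkopf, A. Smola, and K.-R. Müller. Nonlinear component analysis as a kernel eigenvalue problem. *Neural Computation*, 10, 1998.

R. T. Seeley. Complex powers of an elliptic operator. *Proc. Sympos. Pure Math.*, 10, 1967.

J. Shawe-Taylor, C. Williams, N. Cristianini, and J. Kandola. On the eigenspectrum of the Gram matrix and the generalization error of kernel-PCA. *IEEE Trans. Inf. Theory*, 51, 2005.

B. K. Sriperumbudur and N. Sterge. Approximate kernel PCA: computational versus statistical trade-off. *Ann. Statist.*, 50, 2022.

B. Stankewitz and M. Wahl. Higher-order spectral perturbation expansions II: kernel matrices and manifold learning. arXiv:2606.16373, 2026.

J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8, 2015.

M. Wahl. Van Trees inequality, group equivariance, and estimation of principal subspaces. arXiv:2107.08723, 2021.

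T. Wenzel. Sharp inverse statements for kernel approximation: superconvergence and saturation. arXiv:2601.01808, 2026.

## A Proofs of Main Results

### A.1 Conventions

For the upper bounds, the sample comes from an arbitrary sequence $P'\in\mathcal U_n$. This gives uniformity. Primed objects belong to $P'$ and unprimed ones to $P$, so $(1-\varepsilon)\Sigma\preceq\Sigma'\preceq(1+\varepsilon)\Sigma$. Put
$$t=\lambda_\ell,\qquad\mu=t^{2-s}+\frac{t^2}n,\qquad\alpha=\frac{t^{2-s}}\mu,\qquad A=\frac\Sigma t,\qquad G=(I+A)^{-1},$$
$$N_u=(\Sigma+t)^{-1/2}\Sigma_u(\Sigma+t)^{-1/2}.$$
Define $A',\widehat A,\widehat G,\widehat N_u$ with the same $t$, and write $A_K=\min(A,K)$. The rate in Theorem 3.2(ii) is of order $\ell\mu$, and $\operatorname{tr}(I-G)=O(\ell)$.

Call a sequence *negligible* if it is $O(n^{-a})$ for every $a$. Apply Lemma B.1 to $\sqrt{u(X)}\,(\Sigma+t)^{-1/2}\Phi(X)$, whose squared norm is at most $C\ell$. We obtain an event $\Omega$, whose complement has negligible probability, on which
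$$\|(\Sigma+t)^{-1/2}(\widehat\Sigma_u-\Sigma_u)(\Sigma+t)^{-1/2}\|\le C\varepsilon.\tag{5}$$
We require this for $u=1$, and also for $u=w$ when $s<-1/\beta$.

In Sections A.2 and A.4 we work on $\Omega$, and $\mathbb E_*$ denotes expectation restricted to $\Omega$. For $s\le1$ the loss (1) is bounded, so $\mathbb E\mathcal R_s-\mathbb E_*\mathcal R_s=o(\ell\mu)$.

Write $E\simeq F$ if $\|E-F\|$ is bounded on $\Omega$ by a deterministic null sequence. Let $\mathcal C$ denote the continuous functions on $[0,\infty]$. By (5), $\widehat G\simeq G$. The Weierstrass theorem and the min–max principle give
$$g(\widehat A)\simeq g(A)\simeq g(A')\quad(g\in\mathcal C),\qquad\widehat\lambda_j+t=(1+O(\varepsilon))(\lambda_j+t).\tag{6}$$

### A.2 Upper Bounds in Theorem 3.2

Consider any random orthogonal projection $Q$ that satisfies, on $\Omega$,
$$\|Q\widehat\Sigma\|\le Ct,\qquad\|Q\widehat\Sigma^{2-s}Q\|\le C\mu.\tag{7}$$
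By (6), $Q=I-\Pi_{\widehat V_\ell}$ is one. Put
$$\xi_i=(\widehat\Sigma-\Sigma')\phi_i',\qquad \zeta_i=\lambda_i'^{-1/2}(\Sigma+t)^{-1/2}\xi_i .$$
The embedding bound gives $\mathbb E\|\zeta_i\|^2\le C\ell/n$.

**Lemma A.1.** *Under (7):*

*(a) $\|Q(I+A)^{1/2}\|\le C$ and $\|Q(I+A)^{1/2}\mathbf 1\{A>K\}\|\le CK^{-1/2}+C\varepsilon$.*

*(b) If $\lambda_i'\ge t$, then $\|\lambda_i'Q\phi_i'+Q\xi_i\|\le Ct\|\zeta_i\|+C\lambda_i'^{s/2}\mu^{1/2}$.*

*Proof.* (a) By (5), $Q(I+A)Q\preceq2Q(I+\widehat A)Q$, which gives the first bound. Write $I+\widehat A=(I+A)^{1/2}(I+\Delta_0)(I+A)^{1/2}$ with $\|\Delta_0\|\le C\varepsilon$. The second bound follows from
$$Q(I+A)^{1/2}=Q(I+\widehat A)G^{1/2}-Q(I+A)^{1/2}\Delta_0 .$$

(b) Let $\lambda=\lambda_i'$ and $E=\mathbf 1\{\widehat\Sigma\le\lambda/2\}$. Set $g(z)=1/(z-\lambda)$ for $z\le\lambda/2$, and $g(z)=1/z$ otherwise. Since $\xi_i=(\widehat\Sigma-\lambda)\phi_i'$,
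$$\lambda E\phi_i'+\xi_i=\widehat\Sigma\,g(\widehat\Sigma)\xi_i .$$
We have $|g(z)|\le3/(z+\lambda)\le3\lambda^{-1/2}(z+t)^{-1/2}$. Thus (5) and (7) give $\|Q\widehat\Sigma g(\widehat\Sigma)\xi_i\|\le Ct\|\zeta_i\|$. Finally,
$$\lambda^2\|Q(I-E)\|^2\le\lambda^2(\lambda/2)^{s-2}\|Q\widehat\Sigma^{2-s}Q\|\le C\lambda^s\mu.\qquad\square$$

Fix $L>1$. Choose continuous nonnegative functions with $\chi_1+\chi_2+\chi_3=1$ and
$$\mathbf 1_{[2L,\infty)}\le\chi_1\le\mathbf 1_{[L,\infty)},\qquad\mathbf 1_{[0,1/(2L)]}\le\chi_3\le\mathbf 1_{[0,1/L]} .$$
By (1), the loss of the subspace $\ker Q$ is $(1+O(\varepsilon))(T_1+T_2+T_3)$, where
$$T_a=\sum_i\chi_a(\lambda_i'/t)\,\lambda_i'^{1-s}\|\Sigma^{1/2}Q\phi_i'\|^2 .$$

**Large eigenvalues.** Let $W=\sum_{\lambda_i'\ge t}\lambda_i'^{-s}$. This is $O(1)$ if $s<-1/\beta$, and $O(t^{-s}\ell\log\ell)$ otherwise. Hence $t^2W/n=O(\mu)$. Under the hypothesis of Theorem 3.2(i), we have $t^2W/n=o(\mu)$ and $\mu\sim t^{2-s}$.

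Replacing $Q\phi_i'$ by $-Q\xi_i/\lambda_i'$ turns $T_1$ into
$$T_1^0=t^2\sum_i\chi_1(\lambda_i'/t)\,\lambda_i'^{-s}\|A^{1/2}Q(I+A)^{1/2}\zeta_i\|^2 .$$
Lemma A.1(a) gives $\mathbb E_*T_1^0\le C\ell t^2W/n$ and $\|\Sigma^{1/2}Q\|^2\le Ct$. By Lemma A.1(b) and Minkowski's inequality,
$$\Big|\sqrt{\mathbb E_*T_1}-\sqrt{\mathbb E_*T_1^0}\Big|^2\le C\sum_{\lambda_i'\ge Lt}\frac t{\lambda_i'}\Big(\frac{\ell t^2\lambda_i'^{-s}}n+\mu\Big)\le\frac{C\ell\mu}L.\tag{8}$$

**Small eigenvalues.** In each of the following two cases there is $c>0$ with
$$\mathbb E_*T_3\le CL^{-c}\ell\mu.\tag{9}$$

If $s<-1/\beta$, use $\|\Sigma^{1/2}Q\|^2\le Ct$ and sum $\lambda_i'^{1-s}$ over $\lambda_i'\le t/L$.

For kernel PCA and any $s<2-1/\beta$, put $\Pi=I-Q$. Since $\widehat\lambda_\ell\ge t/2$, we have $\Pi\Sigma\Pi\preceq2\Pi(\widehat\Sigma+t)\Pi\preceq C\widehat\Sigma$. Hence $\mathbb E_*\|\Sigma^{1/2}Q\phi_i'\|^2\le C\lambda_i'$, and we sum $\lambda_i'^{2-s}$ instead.

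**Middle eigenvalues.** Let $q(z)^2=z^{1-s}\chi_2(z)$. Then
$$T_2=t^{2-s}\|A^{1/2}Q\,q(A')\|^2_{\rm HS}.$$
For fixed $L$, the operators $q(A')$ and $q(\widehat A)$ are bounded and have rank $O(\ell)$.

By Lemma A.1(a), replacing $A$ by $A_K$ changes the Hilbert–Schmidt norm by at most $C_L(K^{-1/2}+\varepsilon)\sqrt\ell$. By (6), replacing next $A_K$ and $q(A')$ by $\widehat A_K$ and $q(\widehat A)$ changes it by $o(\sqrt\ell)$.

For kernel PCA, $Q$ commutes with $\widehat A$. Letting $n\to\infty$ and then $K\to\infty$ gives
$$T_2\le\sum_{j>\ell}\chi_2(\widehat\lambda_j/t)\widehat\lambda_j^{2-s}+o(\ell\mu)\le R_{\ell,s}(P)+o(\ell\mu).$$

Finally let $L\to\infty$. We obtain
$$\mathbb E_*\mathcal R_s(\widehat V_\ell;P')\le R_{\ell,s}(P)+C\ell t^2W/n+o(\ell\mu).$$
This proves the upper bound in (ii). Part (i) follows from (2), Markov's inequality, and $R_{\ell,s}(P')\sim R_{\ell,s}(P)\asymp\ell t^{2-s}$. $\square$

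### A.3 The Minimax Lower Bound

From now on $s<-1/\beta$. Let $M$ be the operator with matrix $(\int we_ie_j\,dP)_{ij}$ in the basis $(\phi_j)$. Then $\Sigma_w=\Sigma^{1/2}M\Sigma^{1/2}$. Put
$$B_u=\mu^{-1}\big(\Sigma^{2-s}+n^{-1}\Sigma^{1/2}\Sigma_u\Sigma^{1/2}\big),\qquad\text{so that}\quad B_w=\alpha A^{2-s}+(1-\alpha)AMA .$$
A subscript $\mathcal J$ denotes compression to the indices in $\mathcal J=(\ell/L,L\ell]$.

**Proposition A.2.** *Under Assumption 3.1, for each fixed $L>1$,*
$$\inf_V\sup_{P'\in\mathcal U_n}\mathbb E_{P'}\mathcal D_s(V;P')\ge\mu\sum_{j>\ell}\lambda_j\big((B_w)_{\mathcal J}\big)-o(\ell\mu).$$

Since $w$ is bounded away from zero, $(B_w)_{\mathcal J}\succeq cI$. Taking $L=4$ completes the proof of Theorem 3.2.

*Proof.* Fix $r$ with $\lambda_r>\lambda_{r+1}$, and fix $\eta\in(0,1)$. Constants may depend on $L,r,\eta$.

**Step 1: a prior.** For $i\le r$, define $E_i:\mathbb R^{\mathcal J}\to L_2(P)$ by $E_ia=e_i\sum_ja_je_j$. Let $h=(h_1,\dots,h_D)$ list the orthonormal eigenfunctions of $\sum_{i\le r}E_iE_i^*$ with eigenvalue at least $\eta$. They have mean zero once $\ell/L>r$.

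The embedding bound gives $\sum_{j\le L\ell}e_j^2\le C\ell$. Therefore, almost everywhere,
$$|h|^2\le\eta^{-1}\sum_{i\le r,\,j\in\mathcal J}e_i^2e_j^2\le C\ell .$$
Let $F_i=(\int e_ie_jh_m\,dP)_{j\in\mathcal J,\,m\le D}$. The discarded eigenvalues are below $\eta$, so
$$F_iF_i^\top\succeq E_i^*E_i-\eta I.\tag{10}$$

Choose a smooth function $\psi$ with $\psi(z)=z$ for $|z|\le\varepsilon/8$, and with $|\psi|\le\varepsilon/4$, $|\psi'|\le1$ and $|\psi''|\le C/\varepsilon$. Draw $\theta\sim N(0,(\eta n)^{-1}I_D)$. Then sample from $P_\theta\in\mathcal U_n$, whose density with respect to $P$ is
$$p_\theta=1+\psi(\theta^\top h)-\int\psi(\theta^\top h)\,dP .$$

For fixed $x$, the event $|\theta^\top h(x)|>\varepsilon/8$ has probability at most $2e^{-cn\varepsilon^2/\ell}$, which is negligible. The first two derivatives of $p_\theta$ in $\theta$ are polynomially bounded in $n$. Hence, under the product of the prior and $P$,
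$$\mathbb E\big[|\nabla p_\theta-h|^2+\|\nabla^2p_\theta\|\big]\quad\text{is negligible.}\tag{11}$$
Since $p_\theta\le2$, the same holds at each sample point.

**Step 2: posterior information.** The Fisher information of the posterior density is
$$\mathcal F=\eta nI+\sum_{a\le n}\mathbb E\Big[\frac{\nabla p_\theta\nabla p_\theta^\top}{p_\theta^2}(X_a)-\frac{\nabla^2p_\theta}{p_\theta}(X_a)\,\Big|\,\mathbf X\Big].$$
Use (11), and apply Lemma B.1 to $h(X_a)$ conditionally on $\theta$. This gives $\mathcal F\preceq(1+2\eta)nI$ with probability tending to one.

Let $\Psi(\theta)$ be a bounded vector function with bounded derivative. Integrating by parts against the posterior and applying Cauchy–Schwarz, we get on this event
$$\mathbb E[\Psi\Psi^\top\mid\mathbf X]\succeq\frac{\mathbb E[\nabla\Psi\mid\mathbf X]\;\mathbb E[\nabla\Psi\mid\mathbf X]^\top}{(1+2\eta)n}.\tag{12}$$

**Step 3: uncertainty of the leading eigenfunctions.** Let $S_\theta=\Sigma_{p_\theta}$. Fix $z_0\in(\lambda_{r+1},\lambda_r)$ and put $g_0(z)=z^{-(1+s)/2}\mathbf 1\{z>z_0\}$. For $i\le r$, define
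$$v_i=g_0(S_\theta)\phi_i,\qquad\Psi_i(\theta)=\big(\lambda_j^{-1/2}\langle S_\theta v_i,\phi_j\rangle\big)_{j\in\mathcal J}=\Big(\int e_jv_ip_\theta\,dP\Big)_{j\in\mathcal J}.$$

Let $\partial$ be a derivative in a unit direction of $\theta$. We have $\|S_\theta-\Sigma\|\le C\varepsilon$ and $\|\partial S_\theta\|\le C\|\partial p_\theta\|_{L_2}\le C$. The holomorphic functional calculus on a fixed contour gives
$$\|v_i-\lambda_i^{-s/2}e_i\|_{\mathcal H}\le C\varepsilon,\qquad\|\partial v_i\|_{\mathcal H}\le C .$$

Now differentiate $\Psi_i$. The term $(\int e_jp_\theta\,\partial v_i\,dP)_{j\in\mathcal J}$ has norm at most $C(\max_{j\in\mathcal J}\lambda_j^{1/2}+\varepsilon)=o(1)$. For the other term, use $\|\cdot\|_\infty\le C\|\cdot\|_{\mathcal H}$ and (11). Together these give
$$\big\|\mathbb E[\nabla\Psi_i\mid\mathbf X]-\lambda_i^{-s/2}F_i\big\|\to0\quad\text{in probability.}$$

The matrix $\sum_{i\le r}\lambda_i^{-s}E_i^*E_i$ is the compression of multiplication by $w_r=\sum_{i\le r}\lambda_i^{-s}e_i^2$. Moreover, $w_r\to w$ uniformly by Lemma A.3. So, given $\eta'>0$, we can choose $r$ large and then $\eta$ small such that (10) and (12) yield
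$$n\sum_{i\le r}\mathbb E[\Psi_i\Psi_i^\top\mid\mathbf X]\succeq M_{\mathcal J}-\eta'I\tag{13}$$
with probability tending to one.

**Step 4: the Bayes risk.** Use $p_\theta\ge1-\varepsilon$ and project onto $\operatorname{span}(e_j)_{j\in\mathcal J}$ in $L_2(P)$. This gives
$$\mathcal D_s(V;P_\theta)\ge(1-\varepsilon)\operatorname{tr}\big[Q_V(\Sigma^{1/2}S_\theta^{1-s}\Sigma^{1/2})_{\mathcal J}\big],$$
where $Q_V$ is a projection on $\mathbb R^{\mathcal J}$ of corank at most $\ell$, determined by $V$.

Choose a compactly supported $g_1\in\mathcal C$ with $0\le g_1(z)\le z^{1-s}$, and with equality on a fixed interval containing $\lambda_j/t$ for all $j\in\mathcal J$. For large $n$, the functions $g_0$ and $g_1(\cdot/t)$ have disjoint supports. Hence
$$S_\theta^{1-s}\succeq\sum_{i\le r}(S_\theta v_i)\otimes(S_\theta v_i)+t^{1-s}g_1(S_\theta/t).$$
By (6) and (13), with probability tending to one,
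$$\mathbb E\big[(\Sigma^{1/2}S_\theta^{1-s}\Sigma^{1/2})_{\mathcal J}\mid\mathbf X\big]\succeq\mu\big[(B_w)_{\mathcal J}-(C_L\eta'+o(1))I\big].$$
Here $C_L$ does not depend on $r$ or $\eta$. Apply Ky Fan's principle conditionally on $\mathbf X$, take expectations, and let $\eta'\to0$. $\square$

### A.4 Proof of Theorem 3.4

Put
$$\widehat w(x)=\sum_{i\le\ell}\widehat\lambda_i^{-1-s}\widehat\phi_i(x)^2,\qquad w'(x)=\sum_i\chi_1(\lambda_i'/t)\lambda_i'^{-1-s}\phi_i'(x)^2 .$$

**Lemma A.3.** *Under Assumption 3.1, the series for $w$ converges uniformly, and $w$ is continuous and positive. Also, $w'\to w$ uniformly, and $\widehat w\to w$ uniformly on $\Omega$.*

*Proof.* Let $S$ be $\Sigma$, $\Sigma'$ or $\widehat\Sigma$. In the last case, restrict to $z\ge t/2$. Then $S+z\succeq(\Sigma+z)/2$.

The eigenpairs of $S$ with eigenvalue in $[z,2z)$ contribute to the corresponding sum at most
$$Cz^{-s}\langle\Phi(x),(S+z)^{-1}\Phi(x)\rangle\le Cz^{-s-1/\beta}.$$
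Summing dyadically, the eigenvalues below a fixed $z_0$ contribute $O(z_0^{-s-1/\beta})$.

With a continuous cutoff near $z_0$, the remaining part is $\langle\Phi(x),g(S)\Phi(x)\rangle$ for a fixed continuous $g$. It converges uniformly because $\|S-\Sigma\|\to0$. Now let $z_0\to0$.

The embedding bound forces $\ker\Sigma=0$. Thus $\sum_j\phi_j(x)^2=k(x,x)>0$, which gives $w>0$. $\square$

We treat both estimators together. Let $(u,\widehat u)$ be $(1,1)$ or $(w,\widehat w)$. Write $B=B_u$ and
$$\widehat B=\mu^{-1}\big(\widehat\Sigma^{2-s}+n^{-1}\widehat\Sigma^{1/2}\widehat\Sigma_{\widehat u}\widehat\Sigma^{1/2}\big).$$
Let $Q$ project onto the complement of the leading $\ell$ eigenvectors of $\widehat B$.

For $u=1$, these eigenvectors span $\widehat V_\ell$. For $u=w$, they span $\widetilde V_\ell$. Indeed, $\widehat w(X_a)=n(\mathbf K_\ell^{|s|})_{aa}$, and the polar decomposition of the sampling operator carries $\mu\widehat B$ to (3).

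The function $\widehat u$ is bounded above and away from zero. So $\widehat B$ lies between two constant multiples of $\alpha\widehat A^{2-s}+(1-\alpha)\widehat A^2$. It follows that $Q\widehat BQ\preceq CI$. Since $z^2\le1+\alpha z^{2-s}+(1-\alpha)z^2$, condition (7) holds.

**Lemma A.4.** *For every $g\in\mathcal C$, we have $g(\widehat B)\simeq g(B)$.*

*Proof.* Let $H=(I+\alpha A^{-s})^{-1/2}$ and $Z=HG(I+B)GH$. Expanding gives
$$Z=G^2H^2+(I-G)^2(I-H^2)+(1-\alpha)H(I-G)^{1/2}N_u(I-G)^{1/2}H,$$
$$(I+B)^{-1}=GHZ^{-1}HG.\tag{14}$$
Uniformly in $\alpha\in[0,1]$ and $z\ge0$,
$$1+\alpha z^{2-s}+(1-\alpha)z^2\asymp(1+z)^2(1+\alpha z^{-s}).$$
Hence $cI\preceq Z\preceq CI$. The same statements hold with hats.

Let $U=\widehat G^{1/2}G^{-1/2}$. By (5), $U^*U\simeq I\simeq UU^*$. Thus $E\mapsto U^*EU$ preserves products and bounded inverses up to $\simeq$. By (5) and Lemma A.3, $U^*\widehat N_{\widehat u}U\simeq N_u$.

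Uniformly in $c\ge1$, (5) also gives
$$U^*(I+\widehat A)(c+\widehat A)^{-1}U=(I+A)^{1/2}(c+\widehat A)^{-1}(I+A)^{1/2}\simeq(I+A)(c+A)^{-1}.$$
Take $c=2/\gamma$, where $\gamma$ is any sequence in $(0,1]$. We get $U^*(2+\gamma\widehat A)^{-1}U\simeq(2+\gamma A)^{-1}$. By polynomial approximation, $U^*g(\gamma\widehat A)U\simeq g(\gamma A)$ for all $g\in\mathcal C$.

The choices $\gamma=1$ and $\gamma=\alpha^{1/|s|}$ cover the functions of $G$ and $H$ in (14). Therefore $U^*(I+\widehat B)^{-1}U\simeq(I+B)^{-1}$.

Finally, $UG^{1/2}=\widehat G^{1/2}\simeq G^{1/2}$, so (14) gives $U(I+B)^{-1}U^*\simeq(I+B)^{-1}$. Hence $(I+\widehat B)^{-1}\simeq(I+B)^{-1}$, and the lemma follows by polynomial approximation. $\square$

It suffices to argue along subsequences on which $\alpha\to\bar\alpha\in[0,1]$. On $(0,\infty)\times\mathcal X$, with measure $dy\,d\nu(x)$, put
$$b_u(y,x)=\bar\alpha\,y^{-(2-s)\beta}+(1-\bar\alpha)\,u(x)\,y^{-2\beta}.$$
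Regard polynomials in $G,H,M$ with fixed coefficients as sequences indexed by $n$. Let $\mathfrak A$ be their closure in the norm $\sup_n\|\cdot\|$.

**Lemma A.5.** *There is a homomorphism $\sigma$ from $\mathfrak A$ to $L_\infty(dy\,d\nu)$ with $\sigma(M)=w$, $\sigma(g(A))=g(y^{-\beta})$ and $\sigma(g(B))=g(b_u)$ for $g\in\mathcal C$. If $E,\Theta\in\mathfrak A$ and $0\preceq\Theta\preceq C(I-G)$, then*
$$\ell^{-1}\operatorname{tr}(E\Theta)\to\iint\sigma(E)\sigma(\Theta).\tag{15}$$
*Moreover, $\ell^{-1}\operatorname{tr}g(B_{\mathcal J})\to\iint_{1/L<y\le L}g(b_u)$.*

*Proof.* Fix $L'$, and split the indices up to $L'\ell$ into blocks of length $\eta\ell$. By Assumption 3.3, the commutator of each block projection with multiplication by $w$ has Hilbert–Schmidt norm $o(\sqrt\ell)$. So in the trace of a word over a block, we may compress every factor to that block at a cost $o(\ell)$.

For the same reason, the trace of the $m$-th power of the compression of $M$ is
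$$\sum_{j\in\text{block}}\int w^me_j^2\,dP+o(\ell)=\eta\ell\int w^m\,d\nu+o(\ell).$$
The diagonal entries of $G$ and $H$ at $j=y\ell$ converge to $(1+y^{-\beta})^{-1}$ and $(1+\bar\alpha y^{s\beta})^{-1/2}$, locally uniformly in $y>0$. For a polynomial $E$, define $\sigma(E)$ by substituting these functions and $w$. Letting $\eta\to0$ gives
$$\ell^{-1}\sum_{j\le L'\ell}\langle\phi_j,E\phi_j\rangle\to\iint_{y\le L'}\sigma(E).\tag{16}$$
The same argument, applied to polynomials in the bounded matrices $B_{\mathcal J}$, proves the last claim.

Apply (16) to powers of $E^*E$. This shows $|\sigma(E)|\le\sup_n\|E\|$, so $\sigma$ and (16) extend to $\mathfrak A$. We have $N_1=I-G$ and $N_w=(I-G)^{1/2}M(I-G)^{1/2}$. Thus (14) shows that $(I+B)^{-1}\in\mathfrak A$, with symbol $(1+b_u)^{-1}$.

Finally, by Cauchy–Schwarz, the indices $j>L'\ell$ contribute at most $C\ell L'^{(1-\beta)/2}$ to $\operatorname{tr}(E\Theta)$. Letting $L'\to\infty$ proves (15). $\square$

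**The cut.** There are a unique level $b_0>0$ and a unique function $\rho=\rho_u$ with
$$b_u(\rho(x),x)=b_0,\qquad\int\rho\,d\nu=1 .$$
This $\rho$ is bounded above and away from zero, uniformly in $\bar\alpha$. Also, $\rho_1\equiv1$.

Let $g\in\mathcal C$ be nonnegative and vanish near zero. Operator monotonicity of $z/(1+z)$ gives $g(B)\preceq CB(I+B)^{-1}\preceq C(I-G)$. So (15) applies with $\Theta=g(B)$, and it shows that $\lambda_\ell(B)$ and $\lambda_{\ell+1}(B)$ tend to $b_0$. By Lemma A.4, the same holds for $\widehat B$.

**Lemma A.6.** *Let $Y$ be a random operator, possibly dependent on the sample, with $\|Y\|_{\rm HS}\le n^C$. Suppose $\|\mathbb EYY^*-\Theta\|_1=o(\ell)$, with $\Theta$ as in Lemma A.5. Then*
$$\ell^{-1}\mathbb E_*\|A^{1/2}Q(I+A)^{1/2}Y\|^2_{\rm HS}\to\iint_{y>\rho(x)}y^{-\beta}(1+y^{-\beta})\,\sigma(\Theta).$$

*Proof.* We have $\mathbb E\|Y\|_{\rm HS}^2=O(\ell)$. By Lemma A.1(a), replacing both occurrences of $A$ by $A_K$ changes the left side by $O(K^{-1/2})+o(1)$.

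For small $\eta>0$, choose $f,g\in\mathcal C$ with
$$\mathbf 1_{[0,b_0-\eta]}\le g\le\mathbf 1_{[0,b_0+\eta]},\qquad\mathbf 1_{[b_0-\eta,b_0+\eta]}\le f\le\mathbf 1_{[b_0-2\eta,b_0+2\eta]} .$$
For large $n$, we have $(Q-g(\widehat B))^2\preceq f(\widehat B)^2$. Lemma A.4 then gives, for all vectors $v$ simultaneously,
$$\|(Q-g(B))v\|\le\|f(B)v\|+o(1)\|v\| .$$

We may therefore replace $Q$ by the deterministic operator $g(B)$. By (15), the mean squared error of this replacement, divided by $\ell$, has upper limit at most $C_K\iint f(b_u)^2\sigma(\Theta)$. This tends to zero with $\eta$.

After the replacement, (15) gives the limit
$$\iint(y^{-\beta}\wedge K)\big(1+y^{-\beta}\wedge K\big)\,g(b_u)^2\,\sigma(\Theta).$$
Let $\eta\to0$ and then $K\to\infty$. $\square$

**The two risks.** For $T_2$, apply Lemma A.6 with $Y=G^{1/2}q(A')$ and $\Theta=Gq(A)^2$. The hypothesis holds by (6), since both operators have rank $O(\ell)$. We get
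$$\frac{\mathbb E_*T_2}{\ell t^{2-s}}\to\iint_{y>\rho}y^{-(2-s)\beta}\chi_2(y^{-\beta}).$$

For $T_1^0$, let $Y$ have columns $(n\chi_1(\lambda_i'/t)\lambda_i'^{-s})^{1/2}\zeta_i$. Computing the covariance of each $\xi_i$ gives
$$\mathbb EYY^*=(\Sigma+t)^{-1/2}\big[\Sigma'_{w'}-\Sigma'^{\,1-s}\chi_1(A')\big](\Sigma+t)^{-1/2}.$$
The subtracted term contributes $O(W)=O(1)$ in trace norm. Lemma A.3 therefore gives $\|\mathbb EYY^*-N_w\|_1=o(\ell)$. Since $\sigma(N_w)=wy^{-\beta}/(1+y^{-\beta})$, Lemma A.6 yields
$$\frac{n\,\mathbb E_*T_1^0}{\ell t^2}\to\iint_{y>\rho}w\,y^{-2\beta}.$$

Combine these limits with (8) and (9), and let $L\to\infty$. The risk of the estimator satisfies
$$\frac{\mathbb E\mathcal R_s}{\ell\mu}\to\iint_{y>\rho_u}b_w=\lim\frac{\mathcal I_n(\rho_u)}{\ell\mu}.\tag{17}$$
For $u=1$, this is the claim about kernel PCA.

For $u=w$, the removed set $\{y\le\rho_w\}$ equals $\{b_w\ge b_0\}$. Among sets of measure one, it is the unique maximizer of the integral of $b_w$, up to null sets. The same description, with $\alpha$ in place of $\bar\alpha$, gives the minimizer of $\mathcal I_n$. Hence (17) equals $\lim\mathcal I_n^*/(\ell\mu)$.

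**The minimax constant.** Take $u=w$. By Lemma A.5,
$$\frac1\ell\sum_{j>\ell}\lambda_j(B_{\mathcal J})\ge\frac1\ell\operatorname{tr}\min(B_{\mathcal J},b_0)-b_0\to\iint_{1/L<y\le L}\min(b_w,b_0)-b_0 .$$
As $L\to\infty$, the right side tends to $\iint_{y>\rho_w}b_w$. Proposition A.2 and (2) give $\mathfrak M_n\ge(1-o(1))\mathcal I_n^*$. The estimator $\widetilde V_\ell$ gives the reverse inequality. $\square$

### A.5 Proofs of Corollary 3.5 and Proposition 3.6

*Proof of Corollary 3.5.* If $n\lesssim\ell^{-s\beta}$, every limit point $\bar\alpha$ is below one. By the uniqueness just noted, $\rho\equiv1$ is optimal exactly when $b_w(1,x)=\bar\alpha+(1-\bar\alpha)w(x)$ is constant $\nu$-almost everywhere.

If $n\ll\ell^{-s\beta}$, then $\bar\alpha=0$ and $\rho_w\propto w^{1/(2\beta)}$. Substituting into (17) gives (4). $\square$

*Proof of Proposition 3.6.* The operator $\sqrt p\,(1-\Delta)^{-r}\sqrt p$ on $L_2(dx)$ has eigenpairs $(\lambda_j,\sqrt p\,e_j)$. Let $\Lambda$ be its power of exponent $-1/(2r)$, with eigenvalues $\kappa_j=\lambda_j^{-1/(2r)}$.

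By Seeley (1967), $\Lambda$ is a classical elliptic pseudodifferential operator of order one, with principal symbol $p^{-1/(2r)}|\xi|$. The local Weyl law of Hörmander (1968) states that, uniformly in $x$,
$$\sum_{\kappa_j\le\kappa}p(x)e_j(x)^2=c_d\,p(x)^{d/(2r)}\kappa^d+O(\kappa^{d-1}).$$
This gives the eigenvalue asymptotics, the measure $\nu$, and $\sum_{j\le m}e_j^2\le Cm$. Summation by parts then gives the embedding bound.

For smooth $f$, the commutator $[\Lambda,f]$ is bounded. Hence $\sum_i(\kappa_i-\kappa_j)^2\langle fe_j,e_i\rangle_{L_2(P)}^2\le C$. For $j\le(1-\eta)m$, the squared distance in Assumption 3.3 is therefore at most $C(\kappa_m-\kappa_j)^{-2}=o(1)$.

The remaining indices contribute at most $\eta\|f\|_\infty^2+o(1)$ to the average. Let $\eta\to0$, and approximate a continuous $f$ uniformly by smooth functions. $\square$

## B Auxiliary Results

The following is a special case of the Bernstein inequality with intrinsic dimension (Tropp, 2015, Theorem 7.7.1; see Minsker, 2017, for Hilbert spaces).

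**Lemma B.1.** *Let $Y_1,\dots,Y_n$ be i.i.d. vectors in a separable Hilbert space. Suppose $\|Y_1\|^2\le m$ with $m\ge1$, and $\|\mathbb EY_1\otimes Y_1\|\le C_0$. Then, for $0<\delta\le1$,*
$$\mathbb P\Big(\Big\|\frac1n\sum_aY_a\otimes Y_a-\mathbb EY_1\otimes Y_1\Big\|>\delta\Big)\le Cm\exp(-cn\delta^2/m),$$
*where $c$ and $C$ depend only on $C_0$.*
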